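# Decomposition of Belief Networks That Is Near-Optimal at Every Clique Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The total number of states of a decomposed belief network depends on all its cliques, but guarantees based on treewidth control only the largest one. We give a randomized polynomial-time algorithm whose guarantee covers all clique sizes at once. With high probability, for every $j$, the number of variables it eliminates with degree at least $cj\sqrt{\log 2j}$ is at most $c(\log 2j)^{3/2}$ times the least possible number eliminated with degree at least $j$. Here $c$ is an absolute constant and the network is arbitrary. The junction tree also has logarithmic propagation delay.

This gives a clique-by-clique bound on the total number of states. It also gives an $O(\log^{3/2}2k)$-approximation of the total number of edges of a triangulation, where $k$ is the treewidth. The main subroutine deletes $O(\log 2w)$ times as many variables as are needed to reach treewidth below $w$, and leaves treewidth $O(w\sqrt{\log 2w})$. Its running time is polynomial for all $w$.

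## 1 Introduction

Exact reasoning in a belief network is carried out on the cliques of a triangulation. With binary variables a clique $C$ has $2^{|C|}$ states. Wen (1990) therefore proposed to minimize the total number of states $\sum_C 2^{|C|}$, and showed that this is NP-hard. He also compared this criterion with the number of edges, the largest clique and the delay of propagation, and observed that they can disagree.

To see how little the largest clique may tell us, suppose a network can be decomposed into a million cliques of 4 variables and one clique of 20 variables. This gives about $1.7\times10^7$ states. An algorithm that is only known to minimize the largest clique is free to return about a million cliques of 20 variables, or $10^{12}$ states. Three questions arise:

- Can an efficient algorithm keep the number of cliques of every size close to what is unavoidable?
- Can the loss at a given clique size be independent of the rest of the network?
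- Can the same decomposition have a small propagation delay?

Earlier work addresses parts of these questions.

1. Feige, Hajiaghayi and Lee (2008) find in polynomial time a triangulation with cliques of size $O(k\sqrt{\log k})$, where $k$ is the treewidth. For $n$ variables this bounds the total number of states by $n2^{O(k\sqrt{\log k})}$. Constant factors are known in time exponential in $k$ (Becker and Geiger, 1996; Korhonen, 2021). In polynomial time they would refute the Small Set Expansion conjecture (Wu et al., 2014).

2. Bodlaender and Fomin (2002) study the total number of states directly and minimize it on several special graph classes.

3. Agrawal, Klein and Ravi (1993) analyze nested dissection under several criteria. For the total number of edges their ratio is $O(\sqrt\Delta\log^4 n)$ at maximum degree $\Delta$, and $O(m^{1/4}\log^{3.5}n)$ on graphs with $m$ edges. Cao and Sandeep (2016) review this problem.

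4. A network can also be simplified by conditioning on a few variables, which leads to the problem of deleting variables to reach treewidth $w$. Demaine et al. (2019) reach treewidth $O(w\sqrt{\log w})$ in polynomial time with $O(\log^{3/2}n)$ times the optimal number of deletions. Bansal, Reichman and Umboh (2017) treat edge deletion, with a factor $O(\log n\log\log n)$. Gupta et al. (2019) obtain the factor $O(\log w)$ with no increase in treewidth, but in time exponential in $w$.

In this paper we answer the three questions affirmatively, up to factors that are polylogarithmic in the clique size (Theorem 5.2). The factor lost in the clique size matches that of Feige, Hajiaghayi and Lee, and it now holds at every size. Along the way we replace $\log^{3/2}n$ by $\log w$ in the result of Demaine et al. (Theorem 4.1).

The method has two parts. For each size $j$ we find a small *core*, outside which the network decomposes into cliques of size about $j$ (Section 4). We then merge these independently computed cores into one decomposition, losing only constant factors (Section 5).

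Our bound on the total number of states loses a factor in the exponent. It is not a constant-factor approximation of that number.

## 2 Belief Networks and Elimination Degrees

Throughout, $G=(V,E)$ is the moral graph of the network and $n=|V|$. It may be any undirected graph. We call its vertices *variables* and reserve the word *node* for trees. For $D\subseteq V$, $N(D)$ is the set of variables outside $D$ with a neighbor in $D$, and $N[D]=D\cup N(D)$. Logarithms are to base 2.

**Definition 2.1:**

1. A *triangulation* $H$ of $G$ is a chordal supergraph on $V$. It has a *perfect ordering*, in which the later neighbors of each variable $v$ form a clique. Their number is the *elimination degree* $d_H(v)$.
2. $t_H(j)$ is the number of variables with $d_H(v)\ge j$.
3. $t^*(j)$ is the minimum of $t_H(j)$ over all triangulations $H$ of $G$.

The elimination degrees are the roots of the chromatic polynomial of $H$, so $t_H$ does not depend on the perfect ordering. The minimum $t^*(j)$ may be attained by a different triangulation for each $j$. It is zero exactly when $j$ exceeds the treewidth.

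**Definition 2.2:**

1. A *tree decomposition* of $G$ assigns a *bag* of variables to each node of a tree. Every edge of $G$ lies in a bag, and the bags containing any one variable form a nonempty subtree.
2. A *$w$-decomposition* is a tree decomposition whose bags have at most $w$ variables.
3. A *junction tree* of $H$ is a tree decomposition whose bags are the maximal cliques of $H$. Its *delay* is the number of nodes on its longest path.

Making all bags of a tree decomposition into cliques gives a triangulation. Contracting each bag into an adjacent bag that contains it then gives a junction tree, and lengthens no path.

**Definition 2.3:**

1. A *$w$-cutset* is a set $Y\subseteq V$ such that $G-Y$ has a $w$-decomposition. The minimum size of a $w$-cutset is $\mu(w)$.
2. A *$w$-core* is a set $Z\subseteq V$ such that $G$ has a tree decomposition in which every bag with more than $w$ variables is contained in $Z$.

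Cutsets and cores are always given together with these decompositions. Cores are a form of the protrusion decompositions of Bodlaender et al. (2016).

Deleting the variables of elimination degree at least $j$ leaves cliques of size at most $j$, so

$$\mu(j)\le t^*(j). \quad (1)$$

The two sides can be far apart. In the complete bipartite graph $K_{2j,m}$ with $m\gg j$, we have $\mu(j)\le 2j$, but almost all variables have elimination degree at least $j$ in every triangulation. This is why we need cores as well as cutsets.

## 3 Basic Techniques

### 3.1 Two Known Algorithms

**Theorem 3.1:** (Feige, Hajiaghayi and Lee, 2008) For a graph of treewidth $k\ge1$, a tree decomposition of width $O(k\sqrt{\log 2k})$ can be found in randomized polynomial time.

Put

$$b(w)=c_0\lceil\sqrt{\log 2w}\,\rceil,\qquad \gamma(w)=w\,b(w).$$

We choose the integer $c_0$ so that this algorithm returns a $\gamma(w)$-decomposition whenever a $2w$-decomposition exists. Note that $\gamma(2w)\le4\gamma(w)$.

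**Theorem 3.2:** (Lee, 2019; see Theorem 11 of Gupta et al., 2019) Given a graph, a set of terminals and an integer $q\ge1$, let $m$ be the least number of vertices whose deletion leaves at most $q$ terminals in each component. In polynomial time one can find $O(\log 2q)\,m$ vertices whose deletion leaves at most $2q$ terminals in each component.

We repeat every randomized step polynomially many times and keep the best outcome. The objects constructed below are always valid, and all bounds on their sizes hold together with probability at least $1-2^{-n}$. "In polynomial time" is meant in this sense, and the polynomial never depends on $w$ or $j$.

### 3.2 Marking Nodes

Root a tree decomposition. The *top* of a variable is the highest node whose bag contains it. When some nodes are marked, a *piece* is a component of the tree without the marked nodes. We use three elementary facts.

**F1:** If a connected set $C$ avoids all marked bags, then all bags meeting $C$ lie in one piece, and they cover $N[C]$.

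**F2:** A variable in a bag of a piece either has its top in that piece or belongs to the highest bag of the piece.

**F3:** A tree with nonnegative node weights has a *centroid*: a node whose removal leaves branches of at most half the total weight.

The next lemma is a variant of Lemma 10 of Gupta et al. (2019).

**Lemma 3.3:** Let $Z$ be a $w$-core, let $\nu$ be a nonnegative weight on $V$, and let $\theta>0$. In polynomial time one can find a set $X$ with $|X|\le w\nu(V)/\theta$ such that each component $C$ of $G-Z-X$ has $\nu(C)\le\theta$. If $\nu$ is the indicator of a set $Y$, then also $|N[C]\cap Y|\le\theta+w$.

**Proof:** Put the weight of each variable at its top. Mark the nodes with bags larger than $w$. Then visit the other nodes, children before parents. Mark a node if it and the descendants reachable from it through unmarked nodes carry weight more than $\theta$. Let $X$ be the union of the newly marked bags.

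Different new marks account for disjoint sets of weight more than $\theta$, so there are at most $\nu(V)/\theta$ of them. Every piece has weight at most $\theta$. Now apply F1 and F2. □

The next lemma narrows a given decomposition by deleting few variables. It uses the packing argument of Robertson and Seymour (1986).

**Lemma 3.4:** Given an $s$-decomposition of an induced subgraph $G'$ of $G$, and an integer $w\ge1$, one can find in polynomial time a $\gamma(w)$-cutset of $G'$ of size at most $(s/w)\mu(w)$.

**Proof:** Initially all variables of $G'$ are *active* and $Y=\emptyset$. Visit the nodes, children before parents. At a node $t$ with bag $B_t$, let $V_t$ be the set of active variables in the bags of the subtree of $t$. Run the algorithm of Theorem 3.1 on $G[V_t]$. If it does not return a $\gamma(w)$-decomposition, we say that $t$ *fails*. In that case add $V_t\cap B_t$ to $Y$ and make $V_t$ inactive.

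The sets $V_t$ of the failing nodes are disjoint. Each contains more than $w$ variables of a fixed minimum $w$-cutset of $G$, since otherwise $G[V_t]$ would have a $2w$-decomposition. So at most $\mu(w)/w$ nodes fail, which bounds $|Y|$.

Let $t$ fail. Then $V_t\setminus B_t$ has no neighbor that is active after this step. It splits into mutually nonadjacent parts, each contained in $V_{t'}$ for a child $t'$ that did not fail. The variables still active at the end, if any, passed the test at the root. Thus $G'-Y$ is a disjoint union of graphs for which $\gamma(w)$-decompositions are known. □

### 3.3 Closed Sets

**Definition 3.1:** Let $Z$ be a $w$-core. A set $U\supseteq Z$ is *closed* for this core if $G$ has a tree decomposition such that

1. every bag is contained in $Z$ or contains at most $9w$ variables of $U$;
2. every variable outside $U$ lies in exactly one bag.

If $U$ is closed and $C$ is a component of $G-U$, then $N[C]$ lies in a single bag, which is not contained in $Z$. Hence

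$$|N(C)|\le 9w. \quad (2)$$

The set $V$ is closed for every core. The empty set is closed for an empty core, as the decomposition with one bag shows.

**Lemma 3.5:** Given one or two cores, possibly with different parameters, and a set $Y$ containing them, one can find in polynomial time a set $U\supseteq Y$ with $|U|\le2|Y|$ that is closed for each of them.

**Proof:** Start with $U=Y$. In the tree of each core, with its parameter $w$, mark the nodes with bags larger than $w$. The *load* of a piece is the number of variables of $U$ with top in that piece. While some piece of either tree has load more than $8w$, mark a centroid of that piece with respect to the load, and add its bag to $U$.

For one tree, consider

$$\Phi=\sum_{\text{pieces }P}\max\{0,\ \mathrm{load}(P)-4w\}.$$

Regard $U$ as built from the empty set one variable at a time. Each insertion raises $\Phi$ by at most 1. Marking a centroid of a piece with load $L>8w$ lowers $\Phi$ by at least $4w$:

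- If no new piece has load above $4w$, the decrease is $L-4w$.
- If exactly one has, the decrease is at least $L/2$.
- If two or more have, the decrease is at least $4w$, since $4w$ is now subtracted at least twice.

So the tree receives at most $|U|/(4w)$ new marks, and these add at most $|U|/4$ variables. Counting both trees gives $|U|\le|Y|+|U|/2$.

Finally, in each tree merge all bags of each piece into one. By F2 a merged bag contains at most $8w+w$ variables of $U$. A marked bag lies in the core or has size at most $w$. A variable outside $U$ is in no marked bag, so it lies in exactly one merged bag. □

## 4 Cutsets and Cores

### 4.1 Finding a Small Cutset

**Theorem 4.1:** Given $G$ and an integer $w\ge1$, one can find in polynomial time a $\gamma(w)$-cutset $Y$ that satisfies both

$$|Y|=O(\log 2w)\,\mu(w) \quad (3)$$

and

$$|Y|\le4\sum_{i\ge0}b(2^iw)\,\mu(2^iw). \quad (4)$$

**Proof:** We construct one cutset for each bound and return the smaller.

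For (4), begin at the least $i$ with $2^iw\ge n$. There the empty set is a $\gamma(2^iw)$-cutset. Suppose we have a $\gamma(2^{i+1}w)$-cutset. Apply Lemma 3.4 to the remaining graph, with parameter $2^iw$. This gives a $\gamma(2^iw)$-cutset after at most $4b(2^iw)\mu(2^iw)$ further deletions. Continue down to $i=0$.

For (3) we follow the halving scheme of Gupta et al. (2019), with Lemma 3.4 in place of their exponential-time step. Choose an integer $\rho=O(\log 2w)$ such that $\rho\ge b(w)$ and the ratio in Theorem 3.2 for $q=2\rho w$ is at most $\rho$. A sufficiently large constant multiple of $\log 2w$ has both properties.

Let $Y$ be the current $\gamma(w)$-cutset, initially $V$, and let $Y^*$ be a minimum $w$-cutset. Apply Lemma 3.3 to $G-Y^*$ with the empty core, the indicator of $Y$, and $\theta=2\rho w$. It shows that some set of at most $\mu(w)+|Y|/(2\rho)$ variables of $G$ leaves at most $2\rho w$ members of $Y$ in each component. So Theorem 3.2 finds a set $Y'$ with

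$$|Y'|\le\rho\mu(w)+|Y|/2$$

that leaves at most $4\rho w$ members of $Y$ in each component.

For each component, restrict the decomposition of $G-Y$ to it and add its members of $Y$ to every bag. This gives a $5\rho w$-decomposition of $G-Y'$. By Lemma 3.4, at most $5\rho\mu(w)$ further deletions give a new $\gamma(w)$-cutset. Its size is at most $|Y|/2+6\rho\mu(w)$.

After $\lceil\log n\rceil+1$ rounds the size is at most $12\rho\mu(w)+1/2$. Being an integer, it is at most $12\rho\mu(w)$. □

### 4.2 Limiting the Neighbors of the Components

A component of $G-Y$ may have very many neighbors in $Y$. To turn $Y$ into a core we must break such components up. The following lemma does this with a spreading metric (Even et al., 1999; Lee, 2019) and the rounding of Calinescu, Karloff and Rabani (2005). A *color* is simply a given set of variables, and colors may overlap.

**Lemma 4.2:** Suppose we are given a graph $G'$, a $W$-decomposition of it, a list of colors and a number $q$. Suppose there is a set $X^*$ such that each component of $G'-X^*$ meets at most $q$ colors. Then one can find in polynomial time a set $X$ with $|X|=O(\log 2W)|X^*|$ such that each component of $G'-X$ meets at most $4q/3$ colors.

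**Proof:** Minimize $\Lambda=\sum_v x_v$ over nonnegative $x_v$ and $y_{v,Q}$, where $Q$ ranges over the colors, subject to

- $y_{v,Q}\ge1-x_v$ for $v\in Q$;
- $y_{v,Q}\ge y_{u,Q}-x_v$ for adjacent $u,v$;
- $\sum_Q y_{v,Q}\le q$ for every $v$.

One feasible solution takes $x$ to be the indicator of $X^*$, with $y_{v,Q}=1$ if $v\notin X^*$ and the component of $v$ meets $Q$, and $y_{v,Q}=0$ otherwise. So $\Lambda\le|X^*|$.

Delete the variables with $x_v\ge1/32$. There are at most $32\Lambda$ of them. Then apply Lemma 3.3 with $\nu=x$ and $\theta=W$. After at most $\Lambda$ more deletions, every component has $x$-weight at most $W$. We treat each component separately.

Let $\delta(u,v)$ be the least $x$-weight of a path from $u$ to $v$ in the component, counting both ends. The constraints give $y_{u,Q}\ge1-\delta(u,v)$ for every $v\in Q$.

Choose a maximal set of *centers* at pairwise distance more than $1/8$. The balls of radius $1/16$ around them are disjoint. If there are two or more centers, each ball has weight more than $1/32$, as one sees by following a shortest path toward another center until it leaves the ball. So there are at most $32W$ centers.

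Choose $r$ uniformly in $[1/8,1/4]$ and order the centers at random. A center $z$ *reaches* $v$ if $\delta(z,v)-x_v\le r$. By maximality every variable is reached. Let $z(v)$ be the first center that reaches $v$, and delete $v$ if $\delta(z(v),v)>r$.

Suppose $u$ and $v$ are adjacent and both survive. Then $z(u)$ reaches $v$ and $z(v)$ reaches $u$, so $z(u)=z(v)$. Hence each surviving component lies within distance $1/4$ of one center $z$. Every color $Q$ that it meets has $y_{z,Q}\ge3/4$, so it meets at most $4q/3$ colors.

Fix $v$ and sort the centers by distance from $v$. The $i$th center $z$ deletes $v$ only if $\delta(z,v)-x_v\le r<\delta(z,v)$, which has probability at most $8x_v$. The preceding $i-1$ centers then also reach $v$, so $z$ must come before all of them in the random order, which has probability $1/i$. Thus $v$ is deleted with probability at most $8x_v(1+\ln 32W)$.

The expected number of deletions is therefore $O(\log 2W)\Lambda$. Markov's inequality and repetition finish the proof. □

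### 4.3 Finding a Small Core

We first show that cores, unlike cutsets, are what every good triangulation provides.

**Lemma 4.3:** For every integer $j\ge1$, $G$ has a $2j$-core of size at most $2t^*(j)$.

**Proof:** Take a triangulation attaining $t^*(j)$, with a perfect ordering and elimination degrees $d$. Let $B_v$ consist of $v$ and its later neighbors, and let the parent $p$ of $v$ be its first later neighbor. Then $B_v\setminus\{v\}\subseteq B_p$, so $d(v)\le d(p)+1$. Roots have degree 0. After its trees are joined, this forest is a tree decomposition.

Consider a component $R$ of the subforest induced by the variables with $d\ge j$. Its highest variable has a parent of degree below $j$, and so has degree exactly $j$. By the inclusion above, the union of the bags of $R$ has $|R|+j$ variables.

Let $Z$ be the union of the bags of all components $R$ with $|R|\ge j$. Then $|Z|\le2t^*(j)$. In a component with $|R|<j$ all degrees are at most $2j-2$. So every bag not contained in $Z$ has size at most $2j$. □

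**Theorem 4.4:** For every integer $j\ge1$, one can find in polynomial time a $16\gamma(j)$-core $Z$ that satisfies both

$$|Z|=O\big((\log 2j)^{3/2}\big)\,t^*(j) \quad\text{and}\quad |Z|=O\Big(\sum_{i\ge0}\log(2^{i+1}j)\,t^*(2^ij)\Big).$$

**Proof:** Put $W=\gamma(j)$. Let $Y$ be the $W$-cutset of Theorem 4.1 for $w=j$, and let $G'=G-Y$. For each $y\in Y$ introduce the color $N(y)\setminus Y$. The number of colors met by a subset of $V\setminus Y$ is then its number of neighbors in $Y$.

For the analysis, let $Z^*$ be the core of Lemma 4.3. Apply Lemma 3.3 to it, with the indicator of $Y$ and $\theta=2W$. We get a set $X_0$ of size at most $|Y|/b(j)$ such that each component $C$ of $G-Z^*-X_0$ has

$$|N[C]\cap Y|\le2W+2j\le4W.$$

Put $X^*=(Z^*\cup X_0)\setminus Y$. Each component of $G'-X^*$ lies in such a $C$, so it meets at most $4W$ colors.

The algorithm applies Lemma 4.2 with $q=4W$. It obtains a set $X$ with

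$$|X|=O(\log 2j)\big(t^*(j)+|Y|/b(j)\big)$$

such that each component of $G'-X$ has at most $6W$ neighbors in $Y$.

The empty set is a $W$-core of $G'$. By Lemma 3.5 we extend $X$ to a set $U$ that is closed for it, with $|U|\le2|X|$. By (2), each component of $G'-U$ has at most $9W$ neighbors in $U$.

Let $Z=Y\cup U$. Each component $C$ of $G-Z$ has a known $W$-decomposition and $|N(C)|\le15W$. Add $N(C)$ to each of its bags, and attach all these decompositions to a node with bag $Z$. This shows that $Z$ is a $16W$-core. Moreover,

$$|Z|=O\big(\log(2j)\,t^*(j)+\sqrt{\log 2j}\,|Y|\big).$$

The two bounds now follow from (3), (4) and (1). □

## 5 One Decomposition for All Clique Sizes

The cores for different $j$ need not be nested, and their decompositions may cross. Eliminating the variables outside one core can therefore spoil the decomposition that belongs to the next. We prevent this by closing each set for two consecutive cores at once. The recursion that follows halves both a component and its neighborhood, as in Reed (1992) and Bodlaender et al. (2013).

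**Theorem 5.1:** Given a list of cores of $G$, at least one of which is empty, one can find in polynomial time a triangulation $H$ and a junction tree of delay at most $3\log n+5$ such that, for every $w$-core $Z$ in the list,

$$t_H(54w)\le16|Z|.$$

**Proof:** *Selecting cores.* Sort the list by increasing parameter. Select the first core. Then select each core whose size is at most a quarter of the size of the last selected one, stopping when an empty core has been selected.

Let the selected cores be $Z_1,\dots,Z_r$, with parameters $w_1\le\dots\le w_r$. Then $Z_r=\emptyset$ and $r\le\frac12\log n+2$. For a $w$-core $Z$ in the list, the last selected core that does not come after it has $w_i\le w$ and $|Z_i|\le4|Z|$. So it suffices to achieve

$$t_H(54w_i)\le4|Z_i|\quad\text{for } i=1,\dots,r. \quad (5)$$

*Nesting them.* Put $U_r=\emptyset$. For $i=r-1,\dots,1$, use Lemma 3.5 to extend $Z_i\cup U_{i+1}$ to a set $U_i$ that is closed for both $Z_i$ and $Z_{i+1}$. Put $U_0=V$. By induction,

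$$|U_i|\le2(|Z_i|+4|Z_{i+1}|)\le4|Z_i|.$$

We now have $V=U_0\supseteq U_1\supseteq\dots\supseteq U_r=\emptyset$, and both $U_{i-1}$ and $U_i$ are closed for $Z_i$.

*The recursion.* The *level* of a nonempty connected set $D$ is the least $i$ with $D\cap U_i=\emptyset$. We process sets $D$ that satisfy, at their level $i$,

$$N(D)\subseteq U_{i-1}\quad\text{and}\quad|N(D)|\le36w_i. \quad (6)$$

We start with the components of $G$, for which (6) is trivial.

Let $D$ have level $i$. Take the decomposition which shows that $U_{i-1}$ is closed for $Z_i$, and keep only the bags that meet $D$. They form a subtree, and they cover $N[D]$ and every edge incident with $D$. None of them lies in $Z_i$, because $D$ avoids $Z_i$. So each contains at most $9w_i$ variables of $U_{i-1}$.

Assign each variable of $N[D]$ to one node of this subtree that contains it. By F3 there are bags $B$ and $B'$ such that

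- each branch at $B$ contains at most $|D|/2$ variables of $D\setminus B$;
- each branch at $B'$ contains at most $|N(D)|/2$ variables of $N(D)\setminus B'$.

Put

$$M=(B\cup B')\cap U_{i-1}\cap D.$$

Create a node with bag $M\cup N(D)$, which has size at most $54w_i$. Its children are obtained by processing the components $D'$ of $G[D\setminus M]$. Each has $N(D')\subseteq M\cup N(D)\subseteq U_{i-1}$. We check (6) in two cases.

- *$D'$ meets $U_{i-1}$.* Then its level is still $i$. We claim that $D'$ avoids $B$. A variable of $D'\cap B$ is outside $U_{i-1}$, so it lies only in the bag $B$, and all its neighbors are in $B$. By connectivity $D'$ would be contained in $B\setminus U_{i-1}$, a contradiction. In the same way $D'$ avoids $B'$.

  Thus $D'$ lies in one branch at $B$, and $|D'|\le|D|/2$. It also lies in one branch at $B'$. So it has at most $|N(D)|/2\le18w_i$ neighbors outside $B\cup B'$, and at most $18w_i$ inside. This is (6).

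- *$D'$ avoids $U_{i-1}$.* Then its level is some $h<i$. Since $D'$ avoids $U_h$ and $N(D')\subseteq U_{i-1}\subseteq U_h$, it is a component of $G-U_h$. As $U_h$ is closed for $Z_h$, (2) gives $|N(D')|\le9w_h$. Also $N(D')\subseteq U_{h-1}$, so (6) holds.

*The delay.* Each step halves the set or lowers its level. So the recursion terminates, and a path from a root to a leaf has at most $\log n+r$ nodes. Join the roots to one empty bag. Since $N(D')\subseteq M\cup N(D)$ at each step, the result is a tree decomposition of $G$. Its paths have at most $2(\log n+r)+1\le3\log n+5$ nodes. Let $H$ be its triangulation.

*The degrees.* The sets $M$ partition $V$. Eliminating them with children before parents is a perfect ordering of $H$, and the later neighbors of $v\in M$ lie in $M\cup N(D)$.

Let $v\notin U_i$, and let $h$ be the level at which $v$ enters a set $M$. Then $v\in U_{h-1}$, so $h\le i$ and $d_H(v)<54w_i$. Hence $t_H(54w_i)\le|U_i|\le4|Z_i|$, which is (5). □

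We can now state the main result.

**Theorem 5.2:** There are an absolute constant $c$ and a randomized polynomial-time algorithm with the following property. Given any graph $G$, the algorithm returns a triangulation $H$ and a junction tree of delay at most $3\log n+5$. With probability at least $1-2^{-n}$, for every integer $j\ge1$,

$$t_H\big(cj\sqrt{\log 2j}\big)\le c\,(\log 2j)^{3/2}\,t^*(j), \quad (7)$$

$$t_H\big(cj\sqrt{\log 2j}\big)\le c\sum_{i\ge0}\log(2^{i+1}j)\,t^*(2^ij). \quad (8)$$

**Proof:** Apply Theorem 5.1 to the cores of Theorem 4.4 for $j=1,\dots,n$, together with the empty $n$-core. For $j>n$ the left sides are zero. □

**Corollary 5.3:** Let $G$ have treewidth $k\ge1$, let $H$ be the output of Theorem 5.2, and suppose (7) and (8) hold. Let $H^*$ be any triangulation of $G$. Then:

1. The cliques of $H$ have size $O(k\sqrt{\log 2k})$.
2. With binary variables, the total number of states of $H$ is at most
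$$\sum_C 2^{O(|C|\sqrt{\log 2|C|})},$$
where $C$ ranges over the maximal cliques of $H^*$.
3. For each fixed $p\ge1$,
$$\sum_v d_H(v)^p=O\big((\log 2k)^{1+p/2}\big)\sum_v d_{H^*}(v)^p.$$

In statement 3, $p=1$ gives the total number of edges, and $p=2$ gives the operation count of sparse Cholesky factorization up to a constant.

**Proof:** Statement 1 is (7) for $j=k+1$.

For statement 2, put $a(j)=\lceil c(\log 2j)^{3/2}\rceil$ and $f(j)=\lceil cj\sqrt{\log 2j}\rceil$. Write $s_u=d_{H^*}(u)+1$. Form a multiset with $a(s_u)$ copies of the number $f(s_u)$ for each variable $u$.

We claim that, for each integer $x\ge0$, at least $t_H(x)$ of its members exceed $x$. If $x<f(1)$, all members exceed $x$, and there are at least $n$ of them. Otherwise let $j$ be largest with $f(j)\le x$. By (7), $t_H(x)\le a(j)t_{H^*}(j)$. Each $u$ with $d_{H^*}(u)\ge j$ supplies at least $a(j)$ members of value at least $f(j+1)>x$. This proves the claim, and hence

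$$\sum_v2^{d_H(v)+1}\le\sum_u a(s_u)2^{f(s_u)}.$$

Every maximal clique of $H$ consists of a variable and its later neighbors, so the left side bounds the total number of states. On the right, assign $u$ to a maximal clique $C$ of $H^*$ that contains $u$ and its later neighbors. Each $C$ receives at most $|C|$ terms, each at most $a(|C|)2^{f(|C|)}$. Statement 2 follows.

For statement 3, isolated variables have degree 0 in $H$, and there are at most $2t^*(1)$ other variables. So degrees below $c$ contribute $O(t^*(1))$. Group the remaining degrees between the thresholds $cj\sqrt{\log 2j}$ for $j=1,2,4,\dots$, and apply (8) to each group. Exchanging the sums and adding a geometric series gives

$$\sum_v d_H(v)^p=O\Big(\sum_{J=1,2,4,\dots}J^p(\log 2J)^{1+p/2}\,t^*(J)\Big).$$

Only the terms with $J\le k$ are nonzero. Finally, $\sum_J J^p\,t_{H^*}(J)\le2\sum_v d_{H^*}(v)^p$. □

Statement 2 extends to non-binary variables. Suppose each variable $v$ takes $\eta_v\ge2$ values, and let $s(C)=\prod_{v\in C}\eta_v$. Replace $v$ by a clique of $\lceil\log\eta_v\rceil$ binary copies, joined to all copies of its neighbors. Then $H^*$ becomes a triangulation in which $C$ has at most $2\log s(C)$ copies.

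Decompose the new graph, and keep $v$ in a bag exactly when all its copies are there. Every clique lies in some bag, so this is a tree decomposition of $G$, and no bag gains states. Its total number of states is at most

$$\sum_C s(C)^{O(\sqrt{\log\log 2s(C)})}.$$

Table 1 summarizes the guarantees for binary variables. The first three entries of its last column hold for one decomposition, which also has delay $O(\log n)$.

| Quantity | Earlier polynomial-time bound (Section 1) | This paper |
|---|---|---|
| Largest clique | $O(k\sqrt{\log 2k})$ | $O(k\sqrt{\log 2k})$ |
| Total number of states | $n2^{O(k\sqrt{\log 2k})}$ | $\sum_C2^{O(\lvert C\rvert\sqrt{\log 2\lvert C\rvert})}$ |
| Ratio for total edges | $O(\sqrt\Delta\log^4n)$ | $O(\log^{3/2}2k)$ |
| Ratio for a $w$-cutset, allowing width $O(w\sqrt{\log 2w})$ | $O(\log^{3/2}n)$ | $O(\log 2w)$ |

Table 1: Comparison of guarantees

## 6 Conclusions

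A single decomposition, found in randomized polynomial time, can be close to optimal at every clique size and have logarithmic delay. The loss at a given size depends on that size alone. The merging step loses only constants, so any better algorithm for cores would improve the main theorem directly.

Three limits remain. The factor $\sqrt{\log 2j}$ cannot be reduced without a better approximation of treewidth. For the total number of states this factor appears in the exponent. Finally, our bound on edges counts all edges of the triangulation, and gives no ratio for the number of added edges alone.
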